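# ON THE NARROWEST CONFIDENCE STRIP FOR A LIPSCHITZ REGRESSION FUNCTION WITH UNKNOWN ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Let $(\xi_i,\eta_i)$, $i\le n$, be independent copies of a pair whose second coordinate has a density $f$ on $[0,1]$. Write $F_x$ for the distribution of $\xi_i$ given $\eta_i=x$, and $R(x)$, $\sigma^2(x)$ for its mean and variance. Major [7] built a confidence strip for $R$ from averages of the $\xi_i$ over small intervals. He assumed an exponential moment and bounded derivatives of $f$, $R$ and $\sigma$, and left the shape of $F_x$ free.

For normal errors with constant variance it is known how narrow a strip can be. If $R$ has Lipschitz constant $K$, the least half-width is asymptotically

$$\left(\frac{K\sigma^2\log n}{nf(x)}\right)^{1/3}. \tag{1}$$

This is due to Korostelev [6] and Donoho [4], and for random design to Bertin [1] and Gaïffas [5].

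We find the corresponding bound, in the local minimax sense, when the shape of $F_x$ is unknown and varies continuously with $x$, subject to any of a large family of Lipschitz conditions. The number $K\sigma^2$ is replaced by the square of a geodesic distance in a space of transformations of $\xi$. For each model a single strip attains this bound, and under a mild regularity condition no strip does better. The bound can be much smaller than (1), and out of reach of linear estimators. In particular the smoothness of $\sigma$, a technical condition in [7], carries information about $R$ when the errors are skewed enough.

We write $F\varphi=\int\varphi\,dF$, and $\langle\cdot,\cdot\rangle_F$, $\|\cdot\|_F$ for covariance and standard deviation under $F$. A model, which we regard as known, has three ingredients:

- a convex, weakly closed set $\mathcal M$ of distributions satisfying $\int e^{t_0|y|}dF\le c_0$, where $t_0>0$;
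- a linear space $\mathcal V$ of continuous functions of at most polynomial growth, containing $\iota(y)=y$;
- a seminorm $K_F$ on $\mathcal V$ for each $F\in\mathcal M$.

We suppose throughout that, within $\mathcal M$,

$$F_j\psi\to F\psi\ \text{ for all }\psi\in\mathcal V\quad\text{implies}\quad K_{F_j}(\varphi)\to K_F(\varphi)\ \text{ for all }\varphi\in\mathcal V. \tag{2}$$

The set $\mathcal M$ is compact in the Lévy metric $d$, and $F\varphi$, $\|\varphi\|_F$, $K_F(\varphi)$ are continuous on it. The class $\mathcal P$ consists of those $P=(f,(F_x))$ for which $f\ge c_1>0$, $f$ has Lipschitz constant $c_2$, $F_x\in\mathcal M$ for all $x$, and

$$|F_{x'}\varphi-F_x\varphi|\le\int_x^{x'}K_{F_t}(\varphi)\,dt\qquad(x<x',\ \varphi\in\mathcal V). \tag{3}$$

Here are three examples, with positive constants $K,K_1,K_2,c_3$.

**I.** $\mathcal M$ is defined by the exponential bound and $\sigma\ge c_3$, and $\mathcal V$ consists of the quadratic polynomials. For $F$ with mean $\mu$ and variance $\sigma^2$,
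$$K_F(b_0+b_1y+b_2y^2)=K_1|b_1+2b_2\mu|+2K_2\sigma|b_2|.$$
Then (3) says that $R$ and $\sigma$ have Lipschitz constants $K_1$ and $K_2$. This is the model of [7], with Lipschitz conditions in place of bounded derivatives.

**II.** $\mathcal M$ is defined by the exponential bound, $\mathcal V$ consists of the functions with bounded continuous derivative, and $K_F(\varphi)=K\,F|\varphi'|$. Then (3) says that every conditional quantile curve has Lipschitz constant $K$.

**III.** $\mathcal M$ consists of all distributions on $[0,1]$, $\mathcal V$ is as large as allowed, and $K_F(\varphi)=K(\max_{[0,1]}\varphi-\min_{[0,1]}\varphi)$. Then (3) says that $|F_x(E)-F_{x'}(E)|\le K|x-x'|$ for all Borel sets $E$.

A *path* is a Lipschitz map $t\mapsto\varphi_t$ from an interval $[0,T]$ into a finite-dimensional subspace of $\mathcal V$, with $\varphi_0=\iota$ and $\varphi_T=0$. Put

$$\Delta(F)=\frac32\inf_{\text{paths}}\int_0^T\sqrt{K_F(\varphi_t)}\;\|\dot\varphi_t\|_F\,dt. \tag{4}$$

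We call the integral the *length* of the path. The straight segment gives $\Delta^2(F)\le K_F(\iota)\sigma^2$, which is the constant in (1).

Below, $P^0=(f^0,(F_x^0))$ is any member of $\mathcal P$ for which $F^0_x$ is weakly continuous in $x$. We denote by $U_\delta$ the set of $P\in\mathcal P$ with $d(F_x,F_x^0)+|f(x)-f^0(x)|\le\delta$ for all $x$. Further, $\omega$ is a positive continuous function on $[0,1]$, and

$$h=\left(\frac{\log n}{n}\right)^{1/3},\qquad w(x)=\left(\frac{\Delta^2(F_x^0)}{f^0(x)}\right)^{1/3}.$$

**THEOREM 1.** *There are functions $R_n(x)$, $r_n(x)$, depending only on the sample and the model, such that*

$$\inf_{P\in\mathcal P}P\big(|R_n(x)-R(x)|\le r_n(x)\text{ for all }x\big)\to1. \tag{5}$$

*For every $P^0$ and every $\omega>w$ there is a $\delta>0$ such that*

$$\inf_{P\in U_\delta}P\big(r_n(x)\le\omega(x)h\text{ for all }x\big)\to1. \tag{6}$$

The centre $R_n$ is a sum of shifted interval averages, in which a different transformation is applied to the $\xi_i$ at each distance from $x$.

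For the converse we need some room to perturb $F$. Let $H$ be the space of functions in $L^2(F)$ with mean zero. Other functions are regarded as elements of $H$ after centring. Put

$$C_F=\{u\in H:\ |\langle u,\varphi\rangle_F|\le K_F(\varphi)\text{ for all }\varphi\in\mathcal V\}.$$

We call $F$ *regular* if the following two conditions hold.

(R1) For each $\varepsilon>0$, the distribution $G=(1+g)F$ lies in $\mathcal M$ and satisfies $K_G\ge(1-\varepsilon)K_F$ whenever $g\in H$ and $\sup|g|$ is small enough.

(R2) The bounded functions in $C_F$ are dense in $C_F$.

**THEOREM 2.** *Suppose that $\omega(x_0)<w(x_0)$ at a point where $F^0_{x_0}$ is regular. Then for every $\delta>0$ and all estimators $R_n$,*

$$\inf_{P\in U_\delta}P\big(|R_n(x)-R(x)|\le\omega(x)h\text{ for all }x\big)\to0. \tag{7}$$

The same distance governs estimation at one point. Fix $0<x_0<1$ and $z>0$, and let $\Phi$ be the standard normal distribution function. Call $c>0$ *attainable* if for some $\delta>0$ and some estimators $R_n$, which may depend on $P^0$,
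$$\limsup_n\sup_{P\in U_\delta}P\big(\pm(R_n-R(x_0))>cn^{-1/3}\big)\le\Phi(-z)$$
for both signs.

**THEOREM 2′.** *Every $c>(3z^2/2)^{1/3}w(x_0)$ is attainable. If $F^0_{x_0}$ is regular, no $c<(3z^2/2)^{1/3}w(x_0)$ is attainable.*

Next we ask when ordinary averaging suffices. Put $K^*(F)=\sup\{\langle u,\iota\rangle_F:u\in C_F\}$.

**THEOREM 3.** *Let $F\in\mathcal M$ have variance $\sigma^2>0$.*

*(a) We have $\Delta^2(F)=K_F(\iota)\sigma^2$ if and only if*

$$K_F(\iota)\,|\langle\varphi,\iota\rangle_F|\le\sigma^2K_F(\varphi)\quad\text{for all }\varphi\in\mathcal V. \tag{8}$$

*(b) Let $F=F^0_{x_0}$ be regular and $\omega^3(x_0)<K^*(F)\sigma^2/f^0(x_0)$. If $R_n(x)=\sum_iW_i(x)\xi_i$, with weights depending on the sample only through the $\eta_i$, then for every $\delta>0$ the infimum in (7) has upper limit less than $1$.*

**THEOREM 4.** *Let $F\in\mathcal M$ have variance $\sigma^2>0$.*

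*In Example I let $\gamma$ and $\kappa$ be the standardized third and fourth moments of $F$. If $|\gamma|\le2K_2/K_1$, then $\Delta^2=K_1\sigma^2$. Otherwise*

$$\Delta^2=K_1\sigma^2\left(\sqrt{\rho\theta}+\sqrt{(1-\rho)(1-\theta)}\right)^2<K_1\sigma^2,\qquad \rho=\frac{\gamma^2}{\kappa-1},\quad\theta=\frac{2|\gamma|K_2}{(\kappa-1)K_1}. \tag{9}$$

*If both inequalities defining $\mathcal M$ are strict for $F$, then $F$ is regular. Unless $F$ is concentrated on two points, $K^*=K_1$.*

*In Example II, $\Delta^2=K\sigma^2$ if $F$ is normal, and $\Delta^2<K\sigma^2$ otherwise. If $F$ satisfies the exponential bound strictly and has a positive, continuously differentiable density on the line, then $F$ is regular and $K^*=K$.*

*In Example III every $F$ is regular, and for $\xi$ with distribution $F$*

$$\Delta=\frac32\sqrt K\int_0^1\sqrt{\min\{E(\xi-v)_+,\,E(v-\xi)_+\}}\;dv. \tag{10}$$

*If the support of $F$ contains $0$ and $1$, then $K^*=K$.*

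For errors of exponential shape, (9) tends to $K_1\sigma^2/2$ as $K_2\to0$, which corresponds to saving half the sample. Even for $K_1=K_2$ the ratio $\Delta^2/(K_1\sigma^2)$ can be arbitrarily small, since it equals $2/|\gamma|$ for two-point distributions with $|\gamma|>2$. In Example II linear estimators miss the bound at every non-normal density of the kind just described.

Several ideas below are borrowed. The lower bound by many independent bumps is Korostelev's [6]. The convex duality between estimators and least favourable perturbations is that of optimal recovery [3], [4], and Lemma 1 is the Maupertuis–Jacobi principle of mechanics. In parametric regression it is known that skewness makes squared residuals informative about the mean [2].

The closest non-parametric result is that of Young, Shah and Samworth [9]. They improve on local polynomials for non-normal errors, with upper and lower bounds that agree up to a constant factor. Like [4] and [5], they allow other orders of smoothness, whereas we treat only the first order and one covariate. Undersmoothed strips of Major's type for several covariates are given in [8].

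The proofs rest on four lemmas. In the first two $F$ is fixed and omitted from the notation. For a path put
$$A=\int K(\varphi_t)\,dt,\qquad B=\int\|\dot\varphi_t\|^2dt.$$

**LEMMA 1.** *Over all paths, $\inf AB=\frac49\Delta^2$, and $\inf(A+c\sqrt B)=(3c^2\Delta^2)^{1/3}$ for every $c>0$.*

PROOF. The length is at most $\sqrt{AB}$. Conversely, introduce a new time by
$$ds=(\|\dot\varphi_t\|+\varepsilon)(K(\varphi_t)+\varepsilon)^{-1/2}dt.$$
In this time both $A$ and $B$ are at most $\int(K(\varphi_t)+\varepsilon)^{1/2}(\|\dot\varphi_t\|+\varepsilon)\,dt$, which tends to the length as $\varepsilon\to0$. This proves the first formula.

Stretching time by a factor $\lambda$ turns $A+c\sqrt B$ into $\lambda A+c\sqrt{B/\lambda}$. The infimum of this over $\lambda$ is $3(c^2AB/4)^{1/3}$, which gives the second formula. ∎

A *perturbation* is a function $g_t=\int_t^\infty u_s\,ds$, $t\ge0$. Here $s\mapsto u_s\in C_F$ is a bounded measurable map into a finite-dimensional subspace of $H$, vanishing for large $s$. Put
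$$\alpha=\langle g_0,\iota\rangle,\qquad\beta=\int_0^\infty\|g_t\|^2dt.$$
Then $\lambda g_{t/\lambda}$ is again a perturbation, with values $\lambda\alpha$ and $\lambda^3\beta$.

**LEMMA 2.** *(a) $3\Delta^2=\sup\alpha^3/\beta$ over the nonzero perturbations, an empty supremum being $0$. It suffices to take step functions $u$.*

*(b) Let $\|\iota\|>0$. Let $\varphi_t$ be a path, extended by zero, except that it may start from any $\varphi_0$ with $\|\varphi_0-\iota\|=0$. If $g_t=-\dot\varphi_t$ is a perturbation and $\langle u_t,\varphi_t\rangle=K(\varphi_t)$ for almost all $t$, then $\Delta=3A/\sqrt2$.*

PROOF. For any path and any perturbation, integration by parts gives

$$\alpha=\int\langle u_t,\varphi_t\rangle\,dt-\int\langle g_t,\dot\varphi_t\rangle\,dt\le A+\sqrt{\beta B}. \tag{11}$$

Hence $\alpha^3\le3\Delta^2\beta$ by Lemma 1.

For the opposite inequality let $\Delta>0$. Fix $\tau>0$ and an integer $m$. With $\varphi_0=\iota$, define on $H^m$

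$$\Psi(z)=\inf_{\varphi_1,\dots,\varphi_m\in\mathcal V}\ \sum_{j=1}^m\left[\tau K(\varphi_j)+\frac1{2\tau}\|\varphi_{j-1}-\varphi_j+z_j\|^2\right]. \tag{12}$$

This function is convex and locally bounded, so it has a subgradient $(g^1,\dots,g^m)$ at $0$. Thus the sum in (12) is always at least $\Psi(0)+\sum\langle g^j,z_j\rangle$. Take $z_j=\tau g^j-\varphi_{j-1}+\varphi_j$ and put $g^{m+1}=0$. We obtain

$$\langle g^1,\iota\rangle-\frac\tau2\sum_j\|g^j\|^2+\sum_j\big[\tau K(\varphi_j)-\langle g^j-g^{j+1},\varphi_j\rangle\big]\ge\Psi(0)$$

for all $\varphi_1,\dots,\varphi_m$. By homogeneity $(g^j-g^{j+1})/\tau\in C_F$.

Therefore the polygon taking the value $g^j$ at time $(j-1)\tau$ is a perturbation. By convexity it has $\beta\le\tau\sum\|g^j\|^2$. Taking $\varphi_1=\dots=\varphi_m=0$ gives $\alpha\ge\Psi(0)+\beta/2$, and the inequality of arithmetic and geometric means yields $\alpha^3\ge\frac{27}8\Psi(0)^2\beta$. It remains to show that

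$$\liminf\Psi(0)\ge\tfrac{2\sqrt2}3\Delta\qquad\text{as }\tau\to0,\ m\tau\to\infty. \tag{13}$$

Let $S$ be the sum in (12) at $z=0$ for some choice of the $\varphi_j$. We may assume $S\le\Delta$. By the Cauchy–Schwarz inequality, $\|\varphi_j\|\le\|\iota\|+\sqrt{2Sj\tau}$. Since $\sum\tau K(\varphi_j)\le S$ while $\sum\tau/(1+j\tau)\to\infty$, some $j$ has $(1+j\tau)K(\varphi_j)=o(1)$. For this $j$ the segment from $\varphi_j$ to $0$ has length $\frac23\sqrt{K(\varphi_j)}\,\|\varphi_j\|=o(1)$.

Run through the polygon $\varphi_0,\dots,\varphi_j$ with time step $\tau$. By convexity $A+B/2\le S+\tau K(\iota)/2$, so its length is at most $S/\sqrt2+o(1)$. The two pieces together form a path. Hence $\frac23\Delta\le S/\sqrt2+o(1)$, which proves (13) and (a).

In (b) we have $\beta=B>0$, and the identity in (11) gives $\alpha=A+B$. The segment from $\iota$ to $\varphi_0$ has length zero. Consequently
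$$(A+B)^3/B\le3\Delta^2\le\tfrac{27}4AB.$$
But $(A+B/2+B/2)^3\ge\frac{27}4AB^2$, with equality only if $B=2A$. Thus $B=2A$ and $\Delta^2=9A^2/2$. ∎

We now describe the estimators. A *scheme* $S$ consists of a positive integer $N$ and functions $\varphi_0=\iota,\varphi_1,\dots,\varphi_m=0$ in $\mathcal V$. Put $\psi_j=\varphi_{j-1}-\varphi_j$ and

$$A_S(F)=\frac1N\Big[K_F(\iota)+\sum_{j=0}^{m-1}K_F(\varphi_j)\Big],\qquad B_S(F)=N\sum_{j=1}^m\|\psi_j\|_F^2.$$

If we sample a path, extended by zero, at the times $j/N$, then $B_S\le B$, and $A_S\to A$ as $N\to\infty$. So Lemma 1 gives

$$\inf_S\Big[A_S(F)+c\sqrt{B_S(F)}+1/N\Big]\le(3c^2\Delta^2(F))^{1/3}. \tag{14}$$

Cut $[0,1]$ into $a=\lceil N/h\rceil$ intervals $I_k$ of equal length. We use the following notation.

- $\nu_k$ is the number of $\eta_i$ in $I_k$.
- $\hat F_k$ is the empirical distribution of the corresponding $\xi_i$.
- $\bar F_k\in\mathcal M$ is the distribution of $\xi_1$ given $\eta_1\in I_k$.
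- $\tilde F_k$ is a point nearest to $\hat F_k$ in a fixed finite $1/n$-net of $\mathcal M$.

For $x\in I_k$ and $m<k\le a-m$ define

$$R_S(x)=\frac12\sum_{j=1}^m(\hat F_{k+j}+\hat F_{k-j})\psi_j,\qquad D_k^2=\frac14\sum_{j=1}^m\sum_\pm\frac{\|\psi_j\|^2_{\bar F_{k\pm j}}}{\nu_{k\pm j}}.$$

Let $\tilde D_k$ be $D_k$ with $\tilde F$ in place of $\bar F$, and put

$$r_S(x)=hA_S(\tilde F_k)+\tilde D_k\sqrt{\tfrac23\log n}+h/N.$$

If some interval is empty, put $R_S=0$ and $r_S=\infty$.

**LEMMA 3.** *For each fixed scheme, the probability that $|R_S-R|\le r_S$ wherever $R_S$ is defined tends to $1$ uniformly on $\mathcal P$.*

PROOF. All estimates below are uniform in $P$ and $k$. The inequalities of Bernstein and of Dvoretzky, Kiefer and Wolfowitz give

$$\max_k|a\nu_k/n-f(k/a)|\to0,\qquad\max_kd(\tilde F_k,\bar F_k)\to0 \tag{15}$$

in probability. Hence, with probability tending to $1$, we have $D_k^2=O(h^2/\log n)$, and replacing $\tilde F$ by $\bar F$ changes $r_S$ by $o(h)$.

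For $\psi\in\mathcal V$ the function $t\mapsto F_t\psi$ has Lipschitz constant at most $\max_{\mathcal M}K_F(\psi)$. Thus $F_t\psi-\bar F_k\psi\to0$ for $t\in I_{k-m}\cup\dots\cup I_{k+m}$. For these $t$ and each $\varphi\in\mathcal V$ it follows that

$$K_{F_t}(\varphi)-K_{\bar F_k}(\varphi)\to0. \tag{16}$$

Indeed, from any sequence of choices of $n,P,k,t$ with $n\to\infty$ we can select a subsequence along which $\bar F_k$ converges weakly, to $G$ say. By (2) both terms in (16) then tend to $K_G(\varphi)$.

Condition on the intervals into which the $\eta_i$ fall. The $\xi_i$ are then independent, with distributions $\bar F_k$. The variance of $R_S(x)$ is $D_k^2$. By partial summation its bias is

$$\frac12\sum_\pm\Big[(\bar F_{k\pm1}-F_x)\iota+\sum_{j=1}^{m-1}(\bar F_{k\pm(j+1)}-\bar F_{k\pm j})\varphi_j\Big].$$

Since $f$ is Lipschitz and bounded below, $\bar F_l\varphi=a\int_{I_l}F_t\varphi\,dt+O(a^{-2})$. So (3) and (16) bound the absolute value of the bias by

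$$\frac1a\Big[2K_{\bar F_k}(\iota)+\sum_{j=1}^{m-1}K_{\bar F_k}(\varphi_j)+o(1)\Big]\le hA_S(\bar F_k)+o(h). \tag{17}$$

To treat the random part, replace $\psi_j(y)$ by $0$ for $|y|>\log^2n$. With probability tending to $1$ this leaves $R_S$ unchanged, and it changes the means and variances by $O(n^{-2})$. The centred summands of $R_S(x)$ are then bounded by $b=n^{-2/3+o(1)}$.

Put $\lambda=D_k\sqrt{\frac23\log n}+h/(2N)$. We have $D_k^2\log n=O(h^2)$ and $b\lambda\log n=o(h^2)$. Hence for some $c>0$ and all large $n$,

$$\lambda^2\ge\tfrac23D_k^2\log n+\frac{h^2}{4N^2}\ge(\tfrac13+c)\big(2D_k^2+\tfrac23b\lambda+O(n^{-2})\big)\log n.$$

By Bernstein's inequality a deviation from the mean larger than $\lambda$ has probability at most $2n^{-1/3-c}$. There are $O(n^{1/3})$ intervals, and the remaining margin $h/(2N)$ absorbs the terms $o(h)$. ∎

**LEMMA 4.** *Let $g_t(y)$ be bounded and measurable, with $Fg_t=0$ for all $t$ and $g_t=0$ for $t\ge T$. Put $\beta=\int_0^T\|g_t\|_F^2dt$. Let $I\subset[0,1]$ be an interval and $\beta\max_If<p<1/3$. Place $J=\lfloor n^p\rfloor$ disjoint windows $|x-x_j|\le Th$ in $I$. For $s\in\{-1,1\}^J$ let $P_s$ have design density $f$ and conditional distributions*

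$$F_x=\big(1+s_jh\,g_{|x-x_j|/h}\big)F\quad\text{in the $j$-th window}, \tag{18}$$

*with $F_x$ independent of $s$ elsewhere. If $s$ is uniformly distributed, the greatest probability of guessing $s$ from the sample tends to $0$.*

PROOF. The sum $V_j=h^2\sum_i\|g_{|\eta_i-x_j|/h}\|_F^2$ has mean at most $2\beta\max_If\cdot\log n$ and variance $O(h^2\log n)$. So for some $p'<p$ we have $\max_jV_j\le2p'\log n$ with probability tending to $1$. Fix such a design.

The windows are now independent. The greatest probability of success is $\prod_j(1-e_j)$, where

$$e_j=\tfrac12E\min(L_+,L_-),\qquad L_\pm=\prod_i(1\pm z_i),\qquad z_i=h\,g_{|\eta_i-x_j|/h}(\xi_i),$$

and the expectation is taken for independent $\xi_i$ with distribution $F$. We have
$$\log L_\pm\ge-\Big|\sum z_i\Big|-\tfrac12(1+O(h))\sum z_i^2.$$
Here $\sum z_i$ has mean $0$ and variance $V_j$, while $\sum z_i^2$ has mean $V_j$ and variance $O(h^2V_j)$. By Chebyshev's inequality, $\min(L_+,L_-)\ge n^{-p'-o(1)}$ with probability at least $1/2$. Hence $\sum_je_j\to\infty$. ∎

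PROOF OF THEOREM 1. The functions
$$c_S(F,q)=A_S(F)+\sqrt{B_S(F)/(3q)}+1/N$$
are continuous on $\mathcal M\times[c_1,\infty)$. By (14) their infimum is at most $(\Delta^2(F)/q)^{1/3}$. Lindelöf's theorem, applied to the open sets $\{(F,q,c):c>c_S(F,q)\}$, gives a sequence $S_1,S_2,\dots$ with the same infimum at every point.

Within distance $h\log n$ of $0$ and $1$ we use the ordinary averages over $\lceil n^{1/3}\rceil$ equal intervals, with $r_n=n^{-1/3}\log\log n=o(h)$. Their biases and standard deviations are $O(n^{-1/3})$, and only $O(\log^2n)$ intervals are involved. By Bernstein's inequality this part of the strip covers $R$ with probability tending to $1$, uniformly on $\mathcal P$.

On the rest of $[0,1]$ each fixed $R_S$ is defined for large $n$. By Lemma 3 we can let $L_n\to\infty$ so slowly that the strips of $S_1,\dots,S_{L_n}$ are all defined there and all cover $R$, with probability tending to $1$ uniformly on $\mathcal P$. At each $x$ take the narrowest of them. This proves (5).

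Let $\omega>w$. By compactness of $[0,1]$ there are $L$ and $\varepsilon>0$ such that
$$\min_{l\le L}c_{S_l}(F_x^0,f^0(x))\le\omega(x)-\varepsilon\quad\text{for all }x.$$
Let $S$ be one of these $L$ schemes, $P\in U_\delta$ and $x\in I_k$. Lévy balls are convex, so $d(\bar F_{k\pm j},F_x^0)\le\delta+o(1)$ for $0\le j\le m$. By (15) and uniform continuity, the differences

$$A_S(\tilde F_k)-A_S(F_x^0),\qquad nh\tilde D_k^2-\frac{B_S(F_x^0)}{2f^0(x)} \tag{19}$$

are uniformly as small as we please, with probability tending to $1$, once $\delta$ is small. As $\log n=nh^3$, we get $r_S(x)/h\le c_S(F_x^0,f^0(x))+\varepsilon$. This proves (6). ∎

PROOF OF THEOREM 2. Put $F=F_{x_0}^0$ and $q=f^0(x_0)$. By Lemma 2 there is a perturbation with $\alpha^3/\beta>3q\,\omega^3(x_0)$ for which $u$ is a step function. After rescaling,
$$\alpha>\omega(x_0),\qquad q\beta<1/3.$$
By (R2) we can keep these strict inequalities while replacing the finitely many values of $u$ by bounded functions in $(1-\varepsilon)C_F$, for some $\varepsilon>0$.

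Take an interval $I=[x',x'']\subset[0,1]$ containing $x_0$. Put $F_x=F$ on $I$. To the right of $I$ put $F_x=F^0_{x_0+x-x''}$, and to the left put $F_x=F^0_{x_0+x-x'}$. This family satisfies (3). Choose $I$ so short that
$$\sup_xd(F_x,F_x^0)\le\delta/2,\qquad\max_I\omega<\alpha,\qquad\beta\max_If^0<1/3.$$

Keep the design density $f^0$, and modify the family inside $I$ by (18). By (R1), for large $n$ the new $F_x$ lie in $\mathcal M$, and almost everywhere in the $j$-th window

$$\Big|\frac d{dx}F_x\varphi\Big|=|\langle u_{|x-x_j|/h},\varphi\rangle_F|\le(1-\varepsilon)K_F(\varphi)\le K_{F_x}(\varphi).$$

The modification is $O(h)$ in total variation, so every $P_s$ belongs to $U_\delta$.

Under $P_s$ we have $R(x_j)=F\iota+s_j\alpha h$. On the event in (7), therefore, $s_j$ is the sign of $R_n(x_j)-F\iota$ for every $j$. Lemma 4 completes the proof. ∎

PROOF OF THEOREM 2′. In this proof $h=n^{-1/3}$, and $F,q$ are as above. Let $c^3>3z^2\Delta^2(F)/(2q)$. By (14) there is a scheme with
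$$A_S(F)+z\sqrt{B_S(F)/(2q)}<c.$$
Relations (15)–(17) remain true for the new $h$, and so does the statement about (19), also with $\bar F_k$ and $D_k$. Thus for small $\delta$ the conditional bias and standard deviation of $R_S(x_0)/h$ exceed $A_S(F)$ and $\sqrt{B_S(F)/(2q)}$ by as little as we please. The third absolute moments of its centred summands add up to $O(n^{-1/3})$. Lyapunov's theorem, or Chebyshev's inequality if the variance tends to zero, shows that $c$ is attainable.

Now let $c^3<3z^2\Delta^2(F)/(2q)$. Repeat the preceding construction with $\alpha>c$, $2q\beta<z^2$ and a single window centred at $x_0$. Under the two resulting distributions the log-likelihood ratio is asymptotically normal, with means $\pm4q\beta$ and variance $8q\beta$. So the two errors of any test add up to at least $2\Phi(-\sqrt{2q\beta})-o(1)$. If $c$ were attainable, the test based on the sign of $R_n-F\iota$ would have errors adding up to at most $2\Phi(-z)+o(1)$. This is a contradiction. ∎

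PROOF OF THEOREM 3. (a) Suppose (8) holds. Along a path, $p_t=\langle\varphi_t,\iota\rangle/\sigma^2$ goes from $1$ to $0$. We have $K(\varphi_t)\ge K(\iota)|p_t|$ and $\|\dot\varphi_t\|\ge\sigma|\dot p_t|$. So the length is at least $\frac23\sigma\sqrt{K(\iota)}$, the length of the straight segment.

If (8) fails, there is a $\chi\in\mathcal V$ with $\langle\chi,\iota\rangle=0$ and $K(\iota+\chi)=K(\iota)-b$, where $b>0$. Consider the curve $t(\iota+\varepsilon(1-t)\chi)$, $0\le t\le1$, which joins $0$ to $\iota$. By convexity $K$ is at most $t(K(\iota)-\varepsilon(1-t)b)$ on it, while its speed is $\sigma+O(\varepsilon^2)$. For small $\varepsilon>0$ it is shorter than the straight segment.

(b) By (R2) choose a bounded $u\in(1-\varepsilon)C_F$ with $k=\langle u,\iota\rangle$ close to $K^*$. Choose also a bounded $u'\in H$ with $\langle u',\iota\rangle=k$ and $\|u'\|$ close to $k/\sigma$. Put
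$$g_t=(T-t)_+u,\qquad g'_t=(T-t)_+u'.$$
Both have $\alpha=kT$, and $\beta'=\int\|g'_t\|^2dt$ is close to $\alpha^3/(3K^*\sigma^2)$. So we can arrange that $\alpha>\omega(x_0)$ and $f^0(x_0)\beta'<1/3$.

Choose $I$, $p$ and the windows as in the proof of Theorem 2, using $\beta'$. Construct $P_s$ from $g$ and $P'_s$ from $g'$. Then $P_s\in U_\delta$ for large $n$. Lemma 4 applies to the $P'_s$, which need not belong to $\mathcal P$.

The distributions $P_s$ and $P'_s$ have the same regression function. Give their samples the same design, and couple each pair $\xi_i,\xi_i'$ maximally, independently for different $i$. Then $\xi_i=\xi_i'$ outside the windows. Inside them $\xi_i-\xi'_i$ has conditional mean $0$ and variance at most $2\int y^2\,d|F_x-F_x'|=O(h)$, where $x=\eta_i$. Let $Q=\max_j\sum_iW_i^2(x_j)$, the sum being over the $\eta_i$ that lie in windows.

If $Q\le h^2\log n$, Chebyshev's inequality and $Jh\log n\to0$ show that
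$$\max_j\Big|\sum_iW_i(x_j)(\xi_i-\xi_i')\Big|=o(h)$$
in probability. The event in (7) then implies, apart from a probability $o(1)$, that the primed sample reveals $s$. By Lemma 4 these designs contribute $o(1)$ to the average over $s$ of the probability in (7).

If $Q>h^2\log n$, take a maximizing $j$ and put $X=R_n(x_j)-R(x_j)$. Condition on the design and on the observations outside the windows. The remaining $\xi_i$ have variances bounded below and bounded fourth moments. Hence $EX^2\ge c'Q$ and $EX^4\le C(EX^2)^2$ for some constants $c',C>0$. By the Paley–Zygmund inequality, $|X|>\alpha h$ with probability at least $1/(4C)$ for large $n$.

The average probability in (7) is therefore at most $1-1/(4C)+o(1)$. ∎

PROOF OF THEOREM 4. Condition (2) is immediate in all three examples. Note also that (R2) holds whenever $\|\varphi\|_F\le CK_F(\varphi)$ on $\mathcal V$, because the convex set $C_F$ then contains a ball around $0$.

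*Example I.* For $\varphi=b_0+b_1y+b_2y^2$ the derivative of $F_x\varphi$ is $(b_1+2b_2R)R'+2b_2\sigma\sigma'$. This gives the stated meaning of (3). Modulo constants, $K_F$ is a norm on a plane and depends continuously on $F$. This gives (R2), and (R1) when the inequalities are strict.

Put $\zeta(y)=(y-\mu)^2/(2\sigma)$. Then
$$K_F(a\iota+b\zeta)=K_1|a|+K_2|b|,\qquad\langle\iota,\zeta\rangle=\frac{\gamma\sigma^2}2,\qquad\|\zeta\|^2=\frac{(\kappa-1)\sigma^2}4.$$
So (8) is equivalent to $|\gamma|\le2K_2/K_1$. If $F$ is not concentrated on two points, $\iota$ and $\zeta$ are linearly independent in $H$. A function $u$ with $\langle u,\iota\rangle=K_1$ and $\langle u,\zeta\rangle=0$ then shows that $K^*=K_1$.

Let $|\gamma|>2K_2/K_1$, so that $0<\theta<\rho\le1$. The functions $e_2=2\gamma\zeta/(\kappa-1)$ and $e_1=\iota-e_2$ are orthogonal, and
$$\|e_1\|^2=(1-\rho)\sigma^2,\qquad\|e_2\|^2=\rho\sigma^2,\qquad K_F(ae_1+be_2)=K_1(|a|+\theta|b-a|).$$
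Define
$$\varphi_t=\Big(1-\frac t{T_1}\Big)_+^2e_1+\Big(1-\frac t{T_2}\Big)_+^2e_2,\qquad T_1^2=\frac{2(1-\rho)\sigma^2}{(1-\theta)K_1},\quad T_2^2=\frac{2\rho\sigma^2}{\theta K_1},$$
omitting the first term if $\rho=1$. Then $T_1<T_2$, and for $u_t=\ddot\varphi_t$,
$$\langle u_t,ae_1+be_2\rangle=\begin{cases}K_1(a+\theta(b-a)),&t<T_1,\\ K_1\theta b,&T_1<t<T_2.\end{cases}$$
Hence $u_t\in C_F$. Along the path $b\ge a\ge0$, and $a=0$ after $T_1$, so $\langle u_t,\varphi_t\rangle=K_F(\varphi_t)$. Lemma 2(b) applies with $A=K_1((1-\theta)T_1+\theta T_2)/3$ and gives the formula in (9). The inequality there is the Cauchy–Schwarz inequality, and it is strict because $\theta\ne\rho$.

*Example II.* If the quantile functions $Q_x$ have Lipschitz constant $K$ in $x$, then (3) follows from $F_x\varphi=\int_0^1\varphi(Q_x(v))\,dv$. Conversely, let (3) hold, and let $\varphi$ be increasing with two bounded derivatives. Differentiation shows that $\int\varphi(y-Kx)\,dF_x(y)$ is non-increasing and $\int\varphi(y+Kx)\,dF_x(y)$ is non-decreasing in $x$. These stochastic orderings are the Lipschitz condition for the quantiles.

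Apply (8) to $\iota\pm\varepsilon\chi$ with $\chi\in\mathcal V$ and $\varepsilon$ small. It yields Stein's identity $\langle\chi,\iota\rangle=\sigma^2F\chi'$. Taking $\chi=\cos ty$ and $\chi=\sin ty$, we find that $F$ has a normal characteristic function. Conversely, a normal $F$ satisfies the identity, and the identity implies (8).

Now let $F$ satisfy the exponential bound strictly and have a positive $C^1$ density $p$. Condition (R1) is clear. For $u\in H$ put $v(y)=p(y)^{-1}\int_y^\infty u\,dF$. Then $u=-(pv)'/p$ and $\langle u,\varphi\rangle=F(v\varphi')$, so $u\in C_F$ if and only if $|v|\le K$.

Let $0\le\chi\le1$ be smooth, compactly supported and equal to $1$ near $0$. Replacing such a $v$ by $v(y)\chi(y/j)$ replaces $u$ by
$$u(y)\chi(y/j)-v(y)\chi'(y/j)/j,$$
which tends to $u$ in $H$. Mollifying the compactly supported $v$ preserves $|v|\le K$, makes $u$ bounded, and changes $u$ arbitrarily little in $H$. This proves (R2). The choice $v=K\chi(y/j)$ shows that $K^*=K$.

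*Example III.* Regularity follows from $\|\varphi\|_F\le K_F(\varphi)/K$ and the fact that $K_F$ does not depend on $F$. We may take $K=1$. Then $C_F=\{u\in H:F|u|\le2\}$. Taking $u$ concentrated near $0$ and $1$ gives the statement about $K^*$.

First let $F$ have finite support $y_1<\dots<y_r$ and mean $\mu$. Let $b(v)\ge0$ be such that $b^2(v)/2$ is the minimum in (10). Apart from finitely many points,
$$bb'=F([0,v))\ \text{ on }(y_1,\mu),\qquad bb'=-F((v,1])\ \text{ on }(\mu,y_r),$$
and $1/b$ is integrable on $(y_1,y_r)$. For $0<t<T=b(\mu)$ the set $\{b>t\}$ is an interval $(v_-(t),v_+(t))$.

At the atoms define
$$\varphi_t(y)=\int_\mu^y\Big(1-\frac t{b(v)}\Big)_+dv.$$
Extend $\varphi_t$ linearly between the atoms and by constants beyond them. Then $\|\varphi_0-\iota\|=0$ and $\varphi_T=\dot\varphi_T=0$. Differentiating twice, we find at the atoms, for almost all $t\in(0,T)$,
$$u_t(y)=\ddot\varphi_t(y)=\frac{1_{\{y>v_+(t)\}}}{F((v_+(t),1])}-\frac{1_{\{y<v_-(t)\}}}{F([0,v_-(t)))}.$$
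This function belongs to $C_F$. Since $\varphi_t$ takes its maximum at all atoms above $v_+$ and its minimum at all atoms below $v_-$,
$$\langle u_t,\varphi_t\rangle=K_F(\varphi_t)=\int_{y_1}^{y_r}\Big(1-\frac t{b(v)}\Big)_+dv.$$
Lemma 2(b) applies with $A=\frac12\int b(v)\,dv$ and gives (10).

For general $F$, let $\Pi_k$ be conditional expectation with respect to the partition of $[0,1]$ into $k$ equal intervals. Let $G_k$ be the distribution of $\Pi_k\iota$. The perturbations for $G_k$ may be identified with those perturbations for $F$ whose values lie in the range of $\Pi_k$, and this identification preserves $\alpha$ and $\beta$. Moreover $\Pi_k$ maps $C_F$ into itself and tends strongly to the identity on $H$. By Lemma 2(a), $\Delta(G_k)\to\Delta(F)$. The integrand in (10) for $G_k$ converges uniformly to that for $F$, so (10) holds for $F$. ∎

#### LITERATURE

[1] BERTIN, K.: Minimax exact constant in sup-norm for nonparametric regression with random design, *J. Statist. Plann. Inference* **123** (2004) 225–242.

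[2] CROWDER, M.: On linear and quadratic estimating functions, *Biometrika* **74** (1987) 591–597.

[3] DONOHO, D. L.: Statistical estimation and optimal recovery, *Ann. Statist.* **22** (1994) 238–270.

[4] DONOHO, D. L.: Asymptotic minimax risk for sup-norm loss: solution via optimal recovery, *Probab. Theory Related Fields* **99** (1994) 145–170.

[5] GAÏFFAS, S.: Sharp estimation in sup norm with random design, arXiv:math/0509634 (2005).

[6] KOROSTELEV, A. P.: An asymptotically minimax regression estimator in the uniform norm up to exact constant, *Teor. Veroyatnost. i Primenen.* **38** (1993) 875–882.

[7] MAJOR, P.: On a non-parametric estimation of the regression function, *Studia Sci. Math. Hungar.* **8** (1973) 347–361.

[8] NEUMEYER, N., RABE, J. and TRABS, M.: Asymptotic confidence bands for the histogram regression estimator, arXiv:2508.12391 (2025).

[9] YOUNG, E. H., SHAH, R. D. and SAMWORTH, R. J.: Outrigger local polynomial regression, arXiv:2603.11282 (2026).
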